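# Exponentially Stable Linear Systems with Timed, Delayed Jumps Have a Fréchet-Smooth Lyapunov–Krasovskii Functional Exactly When the Jump Measure Is Absolutely Continuous

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a smooth converse Lyapunov theorem holds for exponentially stable linear hybrid systems with memory whose jumps are triggered by a timer. The delays in the flow and in the jump map are described by matrix measures, and the time between jumps ranges over a compact interval of positive numbers. A Fréchet differentiable Lyapunov–Krasovskii functional on continuous histories exists if and only if the delayed part of the jump measure is absolutely continuous. It can then be taken $C^\infty$. Suppose also that this measure has a bounded density near zero delay. Then a polynomial functional exists if and only if the density lies in some $L^q$ with $q>1$, and for periodic jumps a quadratic one exists if and only if it lies in $L^2$. The functionals are required to be differentiable in the timer, but for aperiodic jumps the non-existence results do not need this. A scalar example shows that a recently stated smooth characterization of integral input-to-state stability fails when smoothness is understood in the Fréchet sense.

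**Key Words:** Hybrid systems with memory, integral input-to-state stability, converse Lyapunov theorems

## 1 Introduction

Hybrid systems with memory describe dynamics in which both flows and jumps depend on the past. A typical case is a digital controller that is updated with a delayed measurement. Liu and Teel [2] gave sufficient stability conditions for such systems in terms of Razumikhin functions and Lyapunov–Krasovskii functionals (LKFs).

Each half of this class has a smooth converse theory. Well-posed hybrid systems without memory have smooth Lyapunov functions for asymptotically stable compact sets [3], and integral input-to-state stability (iISS) is treated in [4]. Exponentially stable linear retarded equations have quadratic LKFs [5]. The converse theorems for nonlinear delay equations surveyed in [6] give Lipschitz functionals. For linear impulsive systems, Briat, Ferrante and Prieur [7] obtain Lipschitz functionals on Banach spaces. They obtain quadratic ones for periodic jumps when the jump operator is bounded on a Hilbert space.

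Wang, Li and Ren [1, Theorem 12] state that, for hybrid systems with memory, iISS is equivalent to the existence of a smooth LKF with exponential decay, and to smooth dissipativity with detectability. The decay condition must be weakened in any case, since it implies input-to-state stability (ISS), which iISS does not imply [8]. A more basic question concerns the step in [1, Section 3.2] that carries the smooth converse theorem of hybrid systems over to systems with memory. How much of that step can be true?

We answer this question for exponentially stable linear systems with timer-driven jumps. The contributions are as follows.

First, a jump map that reads a delayed point value excludes every Fréchet differentiable storage functional, even one with no strict decrease. This also holds for nonlinear systems with a Lipschitz flow map and a $C^1$ jump map whose linearization reads such a value.

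Second, we find the exact conditions for smooth, polynomial and quadratic functionals, under the assumptions listed in the abstract. They involve only the jump measure, and the delays in the flow play no role. The sufficiency of an $L^2$ density for a quadratic functional is close to [7]. To our knowledge, the necessity statements and the results for kernels outside $L^2$ are new.

Third, in a scalar example we replace the point sample by an average over a window of width $\varepsilon$. The best Lipschitz constant of the gradient of a normalized functional is then of exact order $\log(1/\varepsilon)$.

Several tools are borrowed. The variational argument adapts the proofs that spaces with rough norms have no differentiable bump function [9, 10]. The use of translates of singular measures goes back to [12], and the bound for polynomials on disjointly supported functions to [13]. Sums of even powers of linear functionals are familiar from switched systems [15]. The halving argument in Section 4 is of the kind used for $c_0$ in [16].

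Section 2 introduces the systems and functionals. Section 3 states and proves the main results. Section 4 presents the example, and Section 5 concludes.

## 2 Preliminaries

The Euclidean and operator norms are denoted by $|\cdot|$, and $|\nu|$ is the total variation of a matrix measure $\nu$. The norm of $L^p$ is $\|\cdot\|_p$, and $p'=p/(p-1)$. The space $W^{1,1}$ of absolutely continuous histories has the norm $|\psi(0)|+\|\dot\psi\|_1$. The classes $\mathcal K$ and $\mathcal K_\infty$ are as usual, and $C$ denotes constants that may change from line to line.

### 2.1 Hybrid Systems with Memory

Let $r>0$ and $0<T_1\le T_2$. Consider
$$
\begin{cases}\dot x=f(x_t)+Bu,\quad \dot\tau=1, & \tau\in[0,T_2],\\ x^+=g(x_t),\quad \tau^+=0, & \tau\in[T_1,T_2],\end{cases}\tag{1}
$$
where $x\in\mathbb R^n$ and $x_t(s)=x(t+s)$ for $s\in[-r,0]$. The target set is $\mathcal W=\{0\}\times[0,T_2]$. The system is *periodic* if $T_1=T_2$ and *aperiodic* otherwise. It is *linear* if
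$$
f(\psi)=\int_{[-r,0]}\nu(ds)\psi(s),\qquad g(\psi)=J\psi(0)+\int_{[-r,0)}\mu(ds)\psi(s)\tag{2}
$$
for finite matrix measures $\nu,\mu$ and a matrix $J$.

We use the framework of [1, 2]. A hybrid memory arc $\varphi=(x,\tau)$ is defined on consecutive intervals of times $s\le0$, labelled $j=0,-1,\dots$, and a change of label is a jump. Its length, measured by $|s+j|$, lies in $[\Delta,\Delta+1]$. We fix $\Delta\ge r+r/T_1+2$. At a remembered jump, $x_t$ takes the later value.

An arc is *admissible* if its timer lies in $[0,T_2]$, its jumps are at least $T_1$ apart, and its latest jump is at least $\tau(0,0)$ in the past. Flows and jumps preserve admissibility, and an admissible arc covers $[-r,0]$. The flow and jump sets consist of the admissible arcs that meet the timer conditions in (1). A *jump-free* arc has domain $[-\Delta,0]\times\{0\}$.

We take the pieces of an arc to be continuous, as is usual for delay equations. In [1, 2] they are absolutely continuous, and Theorem 6(b) covers that convention.

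**Assumption 1.** There are $M_0,\omega>0$ such that every zero-input solution from a jump-free admissible arc satisfies $|x(t,j)|\le M_0e^{-\omega t}\|x_0\|_\infty$.

For a linear system with fixed jump times, $x(t,j)$ is the integral of the initial history against a measure. The estimate therefore extends to bounded Borel histories. By variation of constants, the system is then ISS and iISS.

**Assumption 2.** For some $r_0\in(0,r)$, the measure $\mu$ has a bounded density on $(-r_0,0)$. This density may be zero.

### 2.2 Storage Functionals

Let $D^+V$ be the upper right Dini derivative along flows with a constant input. Let $\varphi^+$ be the arc after a jump.

**Definition 3.** A functional $V$ on admissible arcs is a *storage functional* if:

1. $\alpha_1(|x(0,0)|)\le V(\varphi)\le\alpha_2(\sup|x|)$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$;
2. $D^+V\le0$ on the flow set when $u=0$, and $V$ is continuous along flows that start from jump-free arcs;
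3. $V(\varphi^+)\le V(\varphi)$ on the jump set.

It is an *exponential LKF* if also $D^+V\le-\lambda_0V+\rho(|u|)$ on the flow set, for some $\lambda_0>0$ and $\rho\in\mathcal K$.

The continuity in item 2 is automatic if $V$ is continuous on jump-free arcs. Thus the iISS-LKFs and storage functionals of [1] satisfy Definition 3, whatever their dissipation rates.

The *trace* $\bar V(\psi,\tau)$ is the value of $V$ at the jump-free arc with state history $\psi$ and constant timer $\tau$. Put $Z=\mathbb R^n\times L^\infty(-r,0;\mathbb R^n)$, with norm $\|z\|_\infty$. An arc determines the point $z=(\xi,\psi)=(x(0,0),x_0)$ of $Z$.

**Definition 4.** A functional $V$ is

- *differentiable* if $\bar V$ is Fréchet differentiable on $C([-\Delta,0];\mathbb R^n)\times(0,T_2)$;
- *smooth* if it is a $C^\infty$ function of $(z,\tau(0,0))\in Z\times[0,T_2]$ in the Fréchet sense;
- *polynomial of degree at most $p$* if $\bar V(\psi,\tau)=\sum_{m=1}^pP_{m,\tau}(\psi,\dots,\psi)$, where the $P_{m,\tau}$ are bounded $m$-linear forms that are $C^1$ in $\tau\in(0,T_2)$ in norm.

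*Quadratic* means $p=2$. Smooth functionals and polynomial functionals are differentiable.

## 3 Main Results

**Theorem 5.** *Let the linear system (1)–(2) satisfy Assumption 1.*

*(A) The following statements are equivalent.*

- *A1. There is a smooth exponential LKF.*
- *A2. There is a differentiable storage functional.*
- *A3. The measure $\mu$ is absolutely continuous.*

*(B) Under Assumption 2, the following statements are equivalent.*

- *B1. There is a smooth polynomial exponential LKF.*
- *B2. There is a polynomial storage functional.*
- *B3. The measure $\mu$ has a density in $L^q$ for some $q>1$.*

*More precisely, degree at most $p$ in B2 forces the density to lie in weak $L^{p'}$. If the system is periodic, $p$ is even and the density lies in $L^{p'}$, then B1 holds with degree $p$.*

*(C) Under Assumption 2 and for a periodic system, the following statements are equivalent.*

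- *C1. There is a smooth quadratic exponential LKF.*
- *C2. There is a quadratic storage functional.*
- *C3. The measure $\mu$ has a density in $L^2$.*

The obstruction in (A) is local. It needs neither linearity nor stability.

**Theorem 6.** *Near $0\in C([-r,0];\mathbb R^n)$, let $f$ be Lipschitz and let $g$ be continuously Fréchet differentiable. Suppose that $f(0)=g(0)=0$ and $Dg(0)\psi=J\psi(0)+\int_{[-r,0)}\mu(ds)\psi(s)$.*

*(a) If $\mu$ is not absolutely continuous, then (1) has no differentiable storage functional.*

*(b) If $\mu$ has an atom, this remains true when only absolutely continuous histories are admitted and $\bar V$ is only assumed Fréchet differentiable on $W^{1,1}\times(0,T_2)$.*

On absolutely continuous histories, differentiability in the supremum norm implies differentiability in $W^{1,1}$. So (b) covers both norms.

**Remark 3.1.** For an aperiodic system, the necessity proofs use only the map $\psi\mapsto\bar V(\psi,T_1)$, so no regularity in the timer is needed. For a periodic system they do use differentiability in the timer, which is a state in [1]. This excludes terms such as $|\psi(T_1-\tau-r)|^2$.

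*Proof of Theorem 5.* In each part, the first statement trivially implies the second. Theorem 6, proved in Section 3.1, gives A2⇒A3. Section 3.2 proves the weak $L^{p'}$ bound, hence B2⇒B3, and also C2⇒C3. Section 3.3 constructs all the functionals. ∎

The necessity proofs share one inequality. Take $a>0$ with $2a<T_1$, and with $2a\le T_2-T_1$ in the aperiodic case. For $\sigma\in[a,2a]$, let $\tau_\sigma=T_1-\sigma$ in the periodic case and $\tau_\sigma=T_1$ otherwise. A solution with initial timer $\tau_\sigma$ may flow for time $\sigma$ and then jump.

Fix an entry $(i,l)$ of $\mu$. Start this solution, with $u=0$, from the history $\zeta e_l$, where $\zeta$ is scalar. Let $\Lambda(\zeta,\sigma)$ be the $i$th component of $x^+$, and put $v(\zeta,\sigma)=\bar V(\zeta e_l,\tau_\sigma)$. A continuous function with nonpositive upper Dini derivative is nonincreasing. Hence Definition 3 gives
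$$
v(0,\sigma)=0,\qquad v(\zeta,\sigma)\ge\alpha_1(|\Lambda(\zeta,\sigma)|).\tag{3}
$$

### 3.1 Proof of Theorem 6

Suppose that such a functional exists. Let $X$ be the space of scalar histories, which is $C[-\Delta,0]$ in (a) and $W^{1,1}$ in (b).

By regularity of measures, there are an entry $m$ of $\mu$ and a compact Lebesgue-null set $E\subset[-r,0)$ with $m(E)\ne0$. In (b), take $E$ to be a single point. Changing the signs of $m$ and $\Lambda$ if necessary, assume that $\beta:=m(E)>0$. Take $a$ so small that $E\subset[-r,-3a]$.

**Step 1: the jump sees the translates of $m$.** Let $h(0)=0$, and extend $h$ by zero to positive times. Let $L$ be the Lipschitz constant of $f$. By Gronwall's inequality, replacing a small $\zeta$ by a small $\zeta+h$ changes the flow on $[0,2a]$ by at most $(e^{2aL}-1)\|h\|_\infty$.

Since $Dg$ is continuous at $0$, we can choose first $a$ and then $R\le a$ so small that
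$$
\Big|\Lambda(\zeta+h,\sigma)-\Lambda(\zeta,\sigma)-\int m(ds)\,h(\sigma+s)\Big|\le\frac\beta4\|h\|_\infty\tag{4}
$$
whenever $(\zeta,\sigma)$ and $(\zeta+h,\sigma)$ lie in $\Omega=\{\|\zeta\|_X\le R\}\times[a,2a]$. The map $\Lambda$ is continuous on $\Omega$ and is bounded there by some $L_0>0$.

**Step 2: a fixed linear functional misses almost every translate.** Let $\ell\in X^*$. For $\sigma'\in[a,2a]$ and large $N$, put
$$
h_N=\big(1-N\operatorname{dist}(\cdot,E+\sigma')\big)_+ .
$$
Then $h_N(0)=0$, $\|h_N\|_\infty=1$ and $\|h_N\|_X\le2$. By dominated convergence, $\int m(ds)h_N(\sigma'+s)\to\beta$.

We claim that $\ell(h_N)\to0$ for almost every $\sigma'$. In (a), $\ell$ is a measure. Since $E$ is null, Fubini's theorem gives $\int|\ell|(E+\sigma')\,d\sigma'=0$, and the claim follows.

In (b), $\ell(h)=c\,h(0)+\int b\,\dot h$ with $b\in L^\infty$. Thus $\ell(h_N)$ is the difference of the left and right averages of $b$ at the point $E+\sigma'$. It tends to zero at Lebesgue points of $b$.

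**Step 3: a variational argument.** Put $y_0=\beta R/32$, $\gamma=\alpha_1(y_0)/L_0$ and $F=v-\gamma\Lambda$. Considering the cases $|\Lambda|\le y_0$ and $|\Lambda|>y_0$ in (3) shows that $F\ge-\gamma y_0$ on $\Omega$. Also $F(0,3a/2)=0$.

We use Ekeland's principle [11]. If $F$ is continuous and bounded below on a complete metric space, and $F(P_0)\le\inf F+\epsilon$, then for each $\varrho>0$ there is a point $P$ with $d(P,P_0)\le\varrho$ and
$$
F(P')\ge F(P)-(\epsilon/\varrho)\,d(P,P')\quad\text{for all }P'.
$$
Apply it on $\Omega$ with the sum metric, $P_0=(0,3a/2)$, $\epsilon=\gamma y_0$ and $\varrho=R/4$. We obtain an interior point $P=(\zeta,\sigma)$ such that
$$
F(P')-F(P)\ge-\tfrac{\gamma\beta}{8}\,d(P,P')\qquad(P'\in\Omega).\tag{5}
$$

Let $\ell$ be the derivative of $v$ with respect to $\zeta$ at $P$. For small $\delta>0$, choose $\sigma'$ in the full-measure set of Step 2 with
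$$
|\sigma'-\sigma|\le\delta^2,\qquad|\Lambda(\zeta,\sigma')-\Lambda(\zeta,\sigma)|\le\delta^2.
$$
Then choose $h=h_N$ with $|\ell(h)|\le\delta$ and $\int m(ds)h(\sigma'+s)\ge3\beta/4$. Put $P'=(\zeta+\delta h,\sigma')$.

Fréchet differentiability gives $v(P')-v(P)=o(\delta)$. By (4), $\Lambda(P')-\Lambda(P)\ge\beta\delta/2-\delta^2$. Hence
$$
F(P')-F(P)\le-\gamma\beta\delta/2+o(\delta).
$$
But $d(P,P')\le2\delta+\delta^2$, so (5) gives $F(P')-F(P)\ge-\gamma\beta\delta/4+o(\delta)$. This is a contradiction. ∎

### 3.2 Proof of B2⇒B3 and C2⇒C3

By Theorem 6, $\mu$ has a density. Let $\kappa$ be its $(i,l)$ entry, restricted to $[-r,-r_0]$. By Assumption 2, it suffices to study $\kappa$. Take $4a<r_0$.

The map $\Lambda(\cdot,\sigma)$ is now linear. If $h(0)=0$, Gronwall's inequality bounds the flow from $he_l$ on $[0,2a]$ by $C\|h\|_1$. With Assumption 2, this gives
$$
\Big|\Lambda(h,\sigma)-\int\kappa(s)h(\sigma+s)\,ds\Big|\le C_1\|h\|_1.\tag{6}
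$$

**Degree $p$.** Let $P$ be a bounded $m$-linear form. Let $h_1,\dots,h_N$ have disjoint supports and norms at most $1$. Then
$$
\sum_i|P(h_i,\dots,h_i)|\le\|P\|.\tag{7}
$$
For $m=1$ this is clear. For $m\ge2$, let $s_i$ be the sign of the $i$th term and take independent random signs $\epsilon_i^1,\dots,\epsilon_i^{m-1}$. The sum in (7) is the expectation of
$$
P\Big(\sum s_i\epsilon_i^1h_i,\ \sum\epsilon_i^1\epsilon_i^2h_i,\ \dots,\ \sum\epsilon_i^{m-1}h_i\Big),
$$
and every argument has norm at most $1$.

Each homogeneous part $P_\sigma$ of $v(\cdot,\sigma)$ satisfies
$$
\sup_\sigma|P_\sigma(h)|\le|P_a(h)|+\int_a^{2a}|\partial_\sigma P_\sigma(h)|\,d\sigma.\tag{8}
$$
Apply (7) to $P_a$ and to $\partial_\sigma P_\sigma$. For arbitrary $\sigma_i\in[a,2a]$ and $R\ge1$, we obtain
$$
\sum_i v(Rh_i,\sigma_i)\le CR^p.\tag{9}
$$

Let $E\subset[-r,-r_0]$ be a compact set of small measure $\eta>0$ on which $\kappa$ has constant sign. Put $A=\int_E|\kappa|$ and $N=\lfloor a/(4\eta)\rfloor$. For small $\eta$ we have $A\le4$ and $N\ge1$.

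Choose $\sigma_1,\dots,\sigma_N$ independently and uniformly in $[a,2a]$. Let
$$
E_i=\{s\in E:\ s+\sigma_i\notin E+\sigma_j\text{ for all }j\ne i\}.
$$
Each $s\in E$ lies outside $E_i$ with probability at most $N\eta/a\le1/4$. So for some outcome, $\sum_i\int_{E_i}|\kappa|\ge3NA/4$. At least $N/2$ indices then satisfy $\int_{E_i}|\kappa|\ge A/2$.

The sets $E_i+\sigma_i$ are disjoint subsets of $(-r,0)$. For the indices just found, approximate them from inside by compact sets and thicken these slightly. This gives continuous functions $0\le h_i\le1$, with disjoint supports in $(-r,0)$, such that
$$
\|h_i\|_1\le2\eta,\qquad\Big|\int\kappa(s)h_i(\sigma_i+s)\,ds\Big|\ge A/3.
$$

By (6), either $A\le24C_1\eta$, or $|\Lambda(h_i,\sigma_i)|\ge A/4$ for all these indices. In the second case, (3) and (9) with $R=4/A$ give $N\alpha_1(1)/2\le C(4/A)^p$. In both cases
$$
\int_E|\kappa|\le C\eta^{1/p}.
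$$
Apply this to compact subsets of $\{\pm\kappa>t\}$. For large $t$, the set $\{|\kappa|>t\}$ has measure at most $Ct^{-p'}$. Thus $\kappa$ lies in weak $L^{p'}$, and in $L^q$ for every $q<p'$.

**Degree two.** Since $v\ge0$ and $v(0,\sigma)=0$, the linear part of $v$ vanishes. By homogeneity, (3) becomes $v\ge\alpha_1(1)\Lambda^2$.

Grothendieck's inequality [14] states that a bounded bilinear form $P$ on a space of continuous functions on a compact set satisfies
$$
\sum_i|P(h_i,h_i)|\le K_G\|P\|\,\Big\|\sum_i h_i^2\Big\|_\infty,
$$
where $K_G$ is universal. Together with (8), this gives $\sum_i\Lambda(h_i,\sigma_i)^2\le C\|\sum_ih_i^2\|_\infty$.

Take $h\in C_c^\infty(-r,-r_0)$, $\sigma_i=a+ia/N$ and $h_i=h(\cdot-\sigma_i)$. Divide by $N$, let $N\to\infty$, and use (6). We obtain
$$
\Big(\Big|\int\kappa h\Big|-C_1\|h\|_1\Big)_+^2\le C\|h\|_2^2.
$$
Hence $\kappa\in L^2$. ∎

### 3.3 Proof of A3⇒A1, B3⇒B1 and C3⇒C1

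Let $\mu=k\,ds$. We choose a finite or infinite list of even integers $2\le p_0<p_1<\cdots$ and a decomposition
$$
k=\sum_ik_i,\qquad\sum_i2^i\|k_i\|_{p_i'}<\infty.
$$
If $k\in L^q$ with $q>1$, a single even $p_0$ with $p_0'\le q$ suffices.

For general $k\in L^1$, split $k$ by level sets into bounded pieces with $\|k_i\|_1\le4^{-i}$ for $i\ge1$. Then take $p_i$ so large that $\|k_i\|_{p_i'}\le2\cdot4^{-i}$.

For $z=(\xi,\psi)\in Z$, define
$$
\|z\|_*=|\xi|+\sup_i2^{-i}\|\psi\|_{p_i},\qquad\|z\|_w=|\xi|+\max_s\Big|\int_s^0\psi\Big|.
$$
Let $y(t;z)$ be the zero-input solution of the flow equation, without jumps. It satisfies
$$
y(t)-y(t')=\int\nu(ds)\int_{t'+s}^{t+s}y\qquad(t\ge t'\ge0).\tag{10}
$$
Let $S(t)z=(y(t),y_t)$, $Gz=(J\xi+\int k\psi,\ \psi)$ and $R_\sigma=GS(\sigma)$.

Put $\lambda=\min\{1,\omega/3\}$, $\theta=e^{-\lambda T_1}$ and $\bar T=T_2+2$. Define
$$
b(z)=\theta^{-1}\bar Te^{\lambda\bar T}\max_{0\le t\le\bar T}|y(t;z)|,\qquad
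\pi(z)=\sup\ e^{3\lambda(\sigma_1+\dots+\sigma_j)}\,b(R_{\sigma_j}\cdots R_{\sigma_1}z).
$$
The supremum is over all $j\ge0$ and $\sigma_1,\dots,\sigma_j\in[T_1,T_2]$. By construction,
$$
b\le\pi,\qquad\pi(R_\sigma z)\le e^{-3\lambda\sigma}\pi(z)\quad(\sigma\in[T_1,T_2]).\tag{11}
$$

**Lemma 7.** *The map $\pi$ is a seminorm with $\pi\le C\|\cdot\|_*$. The operators $G$ and $S(\sigma)$, $\sigma\in[0,\bar T]$, are uniformly bounded for $\|\cdot\|_*$. Every $\|\cdot\|_*$-bounded set $\mathcal B$ is totally bounded for $\pi$. Moreover, $\pi(R_\sigma z-R_{\sigma'}z)\to0$ as $\sigma-\sigma'\to0$, uniformly for $z\in\mathcal B$ and $\sigma,\sigma'\in[0,\bar T]$.*

*Proof.* Extend $\psi$ by zero, and put $\Gamma(z)=\sup_{t\ge0}|\int k(s)\psi(t+s)\,ds|$. Hölder's inequality gives $\Gamma\le C\|\cdot\|_*$. Truncate the series for $k$ and approximate each remaining $k_i$ in $L^{p_i'}$ by step functions. This gives, for every $\delta>0$,
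$$
\Gamma(z)\le\delta\|z\|_*+C_\delta\|z\|_w.\tag{12}
$$

The initial history contributes at most $2|\nu|\|z\|_w$ to (10), and at most $\Gamma(z)$ to each jump. On a fixed time interval the number of jumps is bounded. Gronwall's inequality therefore bounds $|x|$ on $[0,r+T_2+\bar T]$ by $C(\|z\|_w+\Gamma(z))$, uniformly in the jump times. This also proves the bounds on $G$ and $S(\sigma)$.

At the first jump after time $r$, the whole history obeys the same bound. From then on, Assumption 1 applies. Since $3\lambda\le\omega$, we obtain $\pi(z)\le C(\|z\|_w+\Gamma(z))$.

Thus $\pi$ satisfies an inequality of the form (12). So does $\pi\circ G$, because $\|Gz\|_w\le C\|z\|_w+\Gamma(z)$.

The histories in $\mathcal B$ are bounded in $L^2$. By the Arzelà–Ascoli theorem applied to their primitives, $\mathcal B$ is totally bounded for $\|\cdot\|_w$. Also, (10) and the Cauchy–Schwarz inequality give
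$$
\|S(\sigma)z-S(\sigma')z\|_w\le C|\sigma-\sigma'|^{1/2}\|z\|_*.
$$
The last two claims now follow from the inequalities of the form (12). ∎

**The main part of the functional.** Fix a smooth function $0\le w_0\le1$ that equals $1$ on $(-\infty,T_2+1]$ and $0$ on $[\bar T,\infty)$. For even $p$, set
$$
\begin{aligned}
Y(z,\tau)^p&=\int_0^{\bar T}w_0(\tau+\sigma)e^{p\lambda\sigma}|y(\sigma;z)|^p\,d\sigma,\\
Q(z,\tau)&=Y(z,\tau)^p+\int_0^{\bar T}w(\tau+\sigma)e^{p\lambda\sigma}P(R_\sigma z)\,d\sigma .
\end{aligned}
$$
Here $w\ge0$ is smooth and vanishes on $[\bar T,\infty)$. The function $P$ is a bounded homogeneous polynomial of degree $p$ and is the $p$th power of a seminorm. Both are chosen below. The timer enters only through the weights, so $Q$ is a convex form in $z$ with smooth coefficients.

For every $p$ and every $\tau\in[0,T_2]$,
$$
Y(z,0)\le\theta\pi(z),\qquad|\xi|\le(1+|\nu|)\big(Y(z,\tau)+\|\psi\|_1\big).\tag{13}
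$$
The first bound follows from the definition of $b$. For the second, average the inequality $|\xi|\le|y(\sigma)|+|\nu|\int_{-r}^1|y|$ over $\sigma\in[0,1]$.

**Lemma 8.** *Let $H>0$. For every sufficiently large even $p$, one can choose $w$ and $P$ so that*
$$
Q(Gz,0)\le\theta Q(z,\tau)+1-\theta\tag{14}
$$
*whenever $\tau\in[T_1,T_2]$, $\|z\|_*\le H$ and $Q(z,\tau)\le1$. For a periodic system, every even $p\ge2$ can be used.*

*Proof.* Let $\mathcal B=\{\|z\|_*\le H\}$.

*Periodic case.* Write $T=T_1$ and
$$
W(z)=\sum_{j\ge0}e^{2p\lambda Tj}\,Y(R_T^jz,0)^p.
$$
By (11) and (13), the series converges and $W\le C\pi^p$. Moreover, $W(z)=Y(z,0)^p+e^{2p\lambda T}W(R_Tz)$.

Let $P=e^{p\lambda T}W$, and let $w$ be a smooth probability density supported in $[T,T+h]$. By Lemma 7, as $h\to0$ we have, uniformly on $\mathcal B$,
$$
Q(z,T)\to Y(z,T)^p+e^{p\lambda T}W(Gz),\qquad Q(Gz,0)\to W(Gz).
$$
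Since $e^{-p\lambda T}\le\theta$, inequality (14) holds for small $h$.

*General case.* Choose $\eta>0$ with $\theta(1+2\eta)+\eta e^{\lambda\bar T}<1$. Take a finite $\eta/2$-net $z_1,\dots,z_N$ of $G\mathcal B$ for $\pi$. The Hahn–Banach theorem gives linear functionals with $|\ell_i|\le\pi$ and $\ell_i(z_i)=\pi(z_i)$. Then $\max_i|\ell_i|\ge\pi-\eta$ on $G\mathcal B$.

By Lemma 7, there is $0<h<\min\{1,T_1\}$ such that $\pi(R_\sigma z-R_{\sigma'}z)\le\eta$ for $|\sigma-\sigma'|\le h$ and $z\in\mathcal B\cup G\mathcal B$. Let $P=\sum_i\ell_i^p$. Let $0\le w\le1$ equal $1$ on $[T_1,T_2+h/2]$ and vanish outside $[T_1-h,T_2+h]$. None of $N$, $h$, $w$, $\ell_i$ depends on $p$.

Restricting the second integral in $Q$ to $[0,h/2]$ gives
$$
1\ge Q(z,\tau)\ge\tfrac h2\big(\pi(Gz)-2\eta\big)_+^p.
$$
For $\sigma$ in the support of $w$, compare $\sigma$ with the nearest point of $[T_1,T_2]$. By (11),
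$$
e^{\lambda\sigma}\pi(R_\sigma Gz)\le\theta\pi(Gz)+\eta e^{\lambda\bar T}.
$$
Combining these two bounds with (13), we find
$$
Q(Gz,0)\le(1+N\bar T)\Big(\theta(2/h)^{1/p}+2\theta\eta+\eta e^{\lambda\bar T}\Big)^p.
$$
The right side tends to zero as $p\to\infty$. ∎

**The memory term.** For even $p\ge p_0$ and $0<\epsilon\le1$, put
$$
\Phi(s)=s^p+\sum_{i:\,p_i>p}(2^{-i}s)^{p_i},\qquad
M(z,\tau)=Q(z,\tau)+\int_{-r}^0\Phi\big(\epsilon e^{\lambda(2s+\tau)}|\psi(s)|\big)\,ds.
$$
The function $\Phi$ is entire and contains only even powers. So $M$ is smooth and convex in $z$, and each of its derivatives is bounded on bounded sets.

We now fix the constants. Suppose that $M(z,\tau)\le2$. Then $Y\le2$. Also $\|\psi\|_p$, and $2^{-i}\|\psi\|_{p_i}$ for $p_i>p$, are at most $2e^{2\lambda r}/\epsilon$. For $1\le\tilde p\le p$ we have $\|\psi\|_{\tilde p}\le\max\{1,r\}\|\psi\|_p$. With (13), this gives
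$$
\|z\|_*\le H_0/\epsilon,\tag{15}
$$
where $H_0$ does not depend on $p$, $\epsilon$, $w$ or $P$.

For $0\le s\le s_0:=H_0e^{\lambda T_2}$ we have $\Phi(s)\le C_0s^p$, where
$$
C_0=1+\sum_i2^{-i}\max\{1,2^{-i}s_0\}^{p_i}<\infty
$$
is independent of $p$. Take $\epsilon=e^{-\lambda T_2}/C_0$. Then
$$
M(z,\tau)\le2\quad\Longrightarrow\quad\Phi(\epsilon e^{\lambda\tau}|\xi|)\le|\xi|^p.\tag{16}
$$
Finally, choose $p$, $w$ and $P$ by Lemma 8 with $H=H_0/\epsilon$. In the periodic case take $p=p_0$.

**Flows.** Let $m(t)=M(e^{\lambda t}S(t)z,\tau+t)$ for $0\le t\le T_2-\tau$. After a change of variables, the integrals in $Q$ keep their original integrands and run over $[t,\bar T]$. The memory term becomes
$$
\int_{t-r}^t\Phi\big(\epsilon e^{\lambda(2s+\tau)}|y(s)|\big)\,ds.
$$
So $m$ is absolutely continuous. With $\hat\xi=e^{\lambda t}y(t)$, we have almost everywhere
$$
\dot m\le-|\hat\xi|^p+\Phi(\epsilon e^{\lambda(\tau+t)}|\hat\xi|).
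$$
By (16), $m$ does not increase while $m\le2$. Hence $m(0)\le1$ implies $m(t)\le1$.

**Jumps.** Resetting the timer multiplies the argument of $\Phi$ by at most $\theta$. It therefore multiplies the memory term by at most $\theta$. If $M(z,\tau)\le1$ and $\tau\in[T_1,T_2]$, then (14) and (15) give
$$
M(Gz,0)\le\theta M(z,\tau)+1-\theta\le1.
$$

**Conclusion of the construction.** Define $\mathcal N(z,\tau)=\inf\{c>0:M(z/c,\tau)\le1\}$. For each $\tau$ this is a norm, and $|\xi|/H\le\mathcal N\le C\|z\|_\infty$. The flow and jump estimates give
$$
\mathcal N(S(t)z,\tau+t)\le e^{-\lambda t}\mathcal N(z,\tau),\qquad\mathcal N(Gz,0)\le\mathcal N(z,\tau).
$$
During a flow, the input moves the state away from $S(t)z$ by at most $C\int_0^t|u|$ in $Z$. The triangle inequality yields $D^+\mathcal N\le-\lambda\mathcal N+C|u|$.

Let $\Psi\in\mathcal K_\infty$ be convex and $C^1$, and put $V=\Psi(\mathcal N)$. We have $s\Psi'(s)\ge\Psi(s)$. Considering separately the cases $C|u|\le\lambda\mathcal N/2$ and $C|u|>\lambda\mathcal N/2$ gives
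$$
D^+V\le-\tfrac\lambda2V+C|u|\,\Psi'(2C|u|/\lambda).
$$
It remains to choose $\Psi$ so that $V$ is smooth.

If the list consists of $p_0$ alone, then $\Phi(s)=s^p$. The choice $\Psi(s)=s^p$ gives $V=M$, a smooth form of degree $p$. This proves B3⇒B1, the statement on degrees for periodic systems, and C3⇒C1.

In general, convexity gives $D_zM(z,\tau)z\ge1$ on $\{M=1\}$. By the implicit function theorem, $\mathcal N$ is smooth for $z\ne0$. Its derivatives are bounded on each set $\{\|z\|_\infty\le j,\ \mathcal N\ge1/j\}$.

Let $\chi$ be smooth and convex, zero on $[0,1]$ and positive on $(1,\infty)$. Each $\chi(j\mathcal N)$ is then smooth everywhere. Choose $c_j>0$ so that $c_j\chi(j\mathcal N)$ and $c_j\chi(j\,\cdot)$, with their derivatives up to order $j$, are bounded by $2^{-j}$ on $\{\|z\|_\infty\le j\}$ and $[0,j]$ respectively. Then $\Psi=\sum_jc_j\chi(j\,\cdot)$ is convex and of class $\mathcal K_\infty$, and $V=\Psi(\mathcal N)$ is smooth. This proves A3⇒A1. ∎

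## 4 Example

Take $n=r=T_1=T_2=1$ and consider
$$
\dot x=-x+u,\qquad x^+=\int_{[-1,0)}\mu(ds)\,x(t+s),\qquad|\mu|\le\tfrac12.\tag{17}
$$
Let $V_0$ be the supremum of $2^s|x(s,j)|$ over the points of the arc with $s\ge-1$. It does not increase at jumps, because $|x^+|\le V_0$. Along flows it decays at rate $\ln2$, up to the input. Hence
$$
|x(t,j)|\le2^{-t}V_0(\varphi)+\int_0^t2^{-(t-s)}|u(s)|\,ds.
$$
So (17) is ISS and iISS, with the same estimate for every such $\mu$. Theorem 5 nevertheless separates the following cases. The last three measures are supported in $[-1,-\frac12]$ and have mass $\frac12$.

| Jump measure | Functionals |
|---|---|
| $\frac12\delta_{-1}$ | none differentiable, even on $W^{1,1}$ |
| Cantor measure | none differentiable on continuous histories |
| density $\propto (s+1)^{-1}\log^{-2}(s+1)$ | smooth, but none polynomial |
| density $\propto (s+1)^{-\vartheta}$, $0<\vartheta<1$ | even degree $p$ is possible if $p>\frac1{1-\vartheta}$ and impossible if $p<\frac1{1-\vartheta}$ |

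The first case meets the hypotheses of [1, Theorem 12]. To see this, let the jump map return every value $(x(-1,j)/2,0)$ with $(-1,j)$ in the domain. This changes neither the estimate above nor (3). Under graphical convergence of uniformly bounded arcs, the flow and jump sets are closed, and both maps are outer semicontinuous and locally bounded. The flow map is affine in $u$, and maximal solutions are complete.

The system is iISS, so item III of that theorem holds. Items I, II, VII and VIII each require a smooth storage functional. If smoothness includes Fréchet differentiability on jump-free arcs, all four fail by Theorem 6(b). Changing the dissipation rates cannot restore them.

Theorem 6(b) also applies to every sampled-data loop
$$
\dot x=Ax+B_0w,\qquad\dot w=0,\qquad w^+=Kx(t-r),\qquad K\ne0,
$$
with or without saturation of $Kx(t-r)$. This is consistent with the examples of [2]. There this loop is treated by a Razumikhin function, while a quadratic LKF is used for a system whose delay lies in the flow.

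A physical sampler averages over a short window. The next result measures how much smoothness this restores.

**Proposition 9.** *In (17), let $\mu$ have density $1/(2\varepsilon)$ on $[-1,-1+\varepsilon]$ and zero elsewhere. Let $L(\varepsilon)$ be the infimum, over storage functionals with $\alpha_1(s)=s^2$, of the Lipschitz constant of $D\bar V$ on $\{\|\psi\|_\infty\le1\}\times(0,1)$. Here the product carries the maximum norm. Then $L(\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof. Lower bound.* Put $v(\psi,\sigma)=\bar V(\psi,1-\sigma)$. As in (3), for $\sigma\in(0,\frac12)$ and $\varepsilon\le\frac12$, the value $v(\psi,\sigma)$ is at least one quarter of the squared mean of $\psi$ over $[\sigma-1,\sigma-1+\varepsilon]$. If $Dv$ is $L$-Lipschitz, then
$$
v(P+d)+v(P-d)\le2v(P)+L\|d\|^2.\tag{18}
$$

Let $N\ge1$ satisfy $8N3^N\varepsilon\le1$. Start with $\psi_0=0$ and an interval $I_0\subset[-\frac78,-\frac58]$ of length $1/(4N)$. At stage $j$, let $\sigma_j-1$ be the centre of $I_j$. Take a continuous $h_j$ with $|h_j|\le1$ that equals $1$ on the left third of $I_j$ and $-1$ on the right third.

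Apply (18) at $(\psi_j,\sigma_j)$ with $d=(h_j/N,-|I_j|/3)$, so that $\|d\|=1/N$. One of the steps $\pm d$ increases $v$ by at most $L/(2N^2)$. Take that step, and let $I_{j+1}$ be the third of $I_j$ centred at the new point. With either sign, the history increases by $1/N$ on $I_{j+1}$.

After $N$ steps, $\|\psi_N\|_\infty\le1$ and $\psi_N=1$ on $I_N$, whose length is at least $2\varepsilon$. Hence $\frac14\le v(\psi_N,\sigma_N)\le L/(2N)$. Taking the largest allowed $N$ gives
$$
L(\varepsilon)\ge\big(\tfrac12-o(1)\big)\log_3(1/\varepsilon).
$$

*Upper bound.* For even $p$, put
$$
\mathcal N^p=|\xi|^p+\int_{-1}^0\big(e^{(2s+\tau-1)/4}|\psi(s)|\big)^p\,ds.
$$
Direct differentiation gives $D^+\mathcal N\le-\mathcal N/4+|u|$. At a jump, the integral drops by at least $(1-e^{-p/4})e^{-p/2}\|\psi\|_p^p$. Jensen's inequality gives $|x^+|^p\le2^{-p}\varepsilon^{-1}\|\psi\|_p^p$.

Thus $V=\mathcal N^2$ is an exponential LKF as soon as $(2/\sqrt e)^p(1-e^{-p/4})\ge1/\varepsilon$. This holds for some $p=O(\log(1/\varepsilon))$.

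The squared norm of an $L^p$ space has a $2(p-1)$-Lipschitz derivative. The trace of $V$ is such a squared norm, composed with a map whose value and first two derivatives are bounded on the given set independently of $p$. Hence $L(\varepsilon)=O(p)$. ∎

## 5 Conclusion

For exponentially stable linear systems with timer-driven jumps, the jump measure decides whether a Fréchet-smooth LKF exists on continuous histories. Under Assumption 2 it also decides whether a polynomial one exists and, for periodic jumps, a quadratic one. A single delayed sample rules out a general Fréchet-smooth converse theorem for hybrid systems with memory.

The results do not exclude Lipschitz functionals, weaker notions of differentiability, or the derivative-dependent functionals of sampled-data theory [17]. Two questions remain open here. One is the gap between $L^{p'}$ and weak $L^{p'}$ for a fixed even degree $p\ge4$. The other is a nonlinear counterpart of the existence results.

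## References

[1] W. Wang, N. Li and W. Ren, A characterization of integral input-to-state stability for hybrid systems with memory, arXiv:2604.21542, 2026.

[2] J. Liu and A. R. Teel, Lyapunov-based sufficient conditions for stability of hybrid systems with memory, *IEEE Trans. Automat. Control* 61, 2016; arXiv:1507.05648.

[3] C. Cai, A. R. Teel and R. Goebel, Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets, *IEEE Trans. Automat. Control* 53, 2008.

[4] N. Noroozi, A. Khayatian and R. Geiselhart, A characterization of integral input-to-state stability for hybrid systems, *Math. Control Signals Systems* 29, 2017.

[5] V. L. Kharitonov and A. P. Zhabko, Lyapunov–Krasovskii approach to the robust stability analysis of time-delay systems, *Automatica* 39, 2003.

[6] A. Chaillet, I. Karafyllis, P. Pepe and Y. Wang, The ISS framework for time-delay systems: a survey, *Math. Control Signals Systems* 35, 2023.

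[7] C. Briat, F. Ferrante and C. Prieur, Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: non-coercive and coercive stability conditions, arXiv:2607.17260, 2026.

[8] D. Angeli, E. D. Sontag and Y. Wang, A characterization of integral input-to-state stability, *IEEE Trans. Automat. Control* 45, 2000.

[9] E. B. Leach and J. H. M. Whitfield, Differentiable functions and rough norms on Banach spaces, *Proc. Amer. Math. Soc.* 33, 1972.

[10] I. Ekeland and G. Lebourg, Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces, *Trans. Amer. Math. Soc.* 224, 1976.

[11] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47, 1974.

[12] N. Wiener and R. C. Young, The total variation of $g(x+h)-g(x)$, *Trans. Amer. Math. Soc.* 35, 1933.

[13] R. M. Aron and J. Globevnik, Analytic functions on $c_0$, *Rev. Mat. Univ. Complut. Madrid* 2, 1989.

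[14] G. Pisier, Grothendieck's theorem, past and present, *Bull. Amer. Math. Soc.* 49, 2012.

[15] P. Mason, U. Boscain and Y. Chitour, Common polynomial Lyapunov functions for linear switched systems, *SIAM J. Control Optim.* 45, 2006.

[16] J. Wells, Differentiable functions on $c_0$, *Bull. Amer. Math. Soc.* 75, 1969.

[17] E. Fridman, A refined input delay approach to sampled-data control, *Automatica* 46, 2010.
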